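# Monte Carlo with kernel-based Gibbs measures: polynomial-time sampling at low temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic herding draws $n$ quadrature nodes from a Gibbs measure whose energy is the squared maximum mean discrepancy (MMD) to a target. Its guarantees improve with the inverse temperature $\beta_n$, but they concern exact samples from a non-log-concave distribution in dimension $dn$. Rouault, Bardenet and Maïda hoped for a polynomial-time sampler when $\beta_n=O(n^2)$, and expected difficulties beyond. We prove that annealed random-walk Metropolis samples this measure in polynomial time at much lower temperatures, for targets with a Lipschitz log-density on a convex body. For smooth kernels, such as the Gaussian, every polynomial $\beta_n$ is allowed. For the Sobolev kernel of integer order $s>d/2$, we reach $\beta_n=n^{1+2s/d}$ up to a power of $\log n$. The output then has the minimax error $n^{-s/d}$, up to a power of $\log n$. The proof shows that the local polynomial moments of the configuration have an almost log-concave law.

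*MSC codes:* 65C05, 60J22, 68W20, 82B21, 65D32.

## 1 Introduction

Consider the approximation of a probability measure $\pi$ on $\mathbb R^d$ by an empirical measure $\mu_n=\frac1n\sum_i\delta_{x_i}$. The largest integration error over the unit ball of a reproducing kernel Hilbert space (RKHS) is $\mathrm{MMD}(\mu_n,\pi)$. Kernel herding tries to minimize it. Rouault, Bardenet and Maïda (2024) proposed to draw the nodes instead with density proportional to
$$\exp\Big(-\frac{\beta_n}{2}\,\mathrm{MMD}^2(\mu_n,\pi)\Big).$$
They proved that the error is $O(n^{-1/2})$ when $\beta_n\ge n^2$, with tails that shrink as $\beta_n$ grows.

To obtain an algorithm, one has to produce the sample. Those authors identify the lack of a mixing time bound as their main limitation, and the question is still open in their sequel (2025). They hope for a polynomial bound when $\beta_n=O(n^2)$. For $\beta_n=n^3$, they point to Smale's seventh problem and suggest looking for a bottleneck. Indeed, at that temperature each *pair* of particles contributes a term of order $n$ to the log-density.

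Our main contribution is a polynomial bound for the random-walk Metropolis chain used in their experiments, run with a simple cooling schedule.

- For every $C^\infty$ kernel and every fixed $\alpha$, it holds at $\beta_n=n^\alpha$. This includes Gaussian and truncated Riesz kernels at $\beta_n=n^2$ and $n^3$.
- For the Sobolev kernel of order $s$, it holds up to $\beta_n=n^{1+2s/d}/\mathrm{polylog}(n)$. Further cooling could improve the quadrature error by at most a power of $\log n$.

The idea is to cut the domain into small cells and record a fixed number of polynomial moments of the particles in each. Without interaction, these moments are nearly Gaussian. The MMD energy is, up to a remainder that we can decouple, a convex quadratic function of them. Their joint law should therefore be log-concave however strong the interaction is. We have to overcome two obstacles: cell counts are integers, and the Gaussian approximation fails in the tails, which the interaction might favor.

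The result has limitations. The degree of the polynomial depends on $d$ and $s$, and we do not optimize it. The particles are confined to the support of $\pi$ by a hard wall. We use annealing or a warm start, and claim nothing about arbitrary initial configurations.

Section 2 reviews related work, Section 3 states the results, and Section 4 discusses them. All proofs are in Section 5.

## 2 Related work

**Kernel quadrature.** The classical general guarantee for herding in an infinite-dimensional RKHS is $O(n^{-1/2})$ (Bach et al., 2012). Kernel thinning achieves $n^{-1}$ up to logarithms for sufficiently smooth kernels (Dwivedi and Mackey, 2024). On the Sobolev space $H^s$, every $n$-point rule has worst-case error at least $cn^{-s/d}$ (see Novak, 1988).

**Mixing for interacting particles.** Log-Sobolev inequalities uniform in $n$ are known for mean-field systems with convex energy (Wang, 2024; Chewi et al., 2024). They address the scaling $\beta_n\propto n$, and their constants deteriorate with $\beta_n/n$. Repulsive Gibbs point processes can be sampled efficiently below activity thresholds that depend on the potential (Friedrich et al., 2022; Göbel et al., 2026). Mikulincer and Sohn (2025) use Gaussian approximation to treat Ising models with one strongly repulsive direction. In our Sobolev regime, the number of such directions reaches $n/\mathrm{polylog}(n)$. We know of no earlier polynomial sampling bound for probabilistic herding at $\beta_n\gg n^2$.

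**Tools.** That a local limit theorem can convexify a coarse-grained Hamiltonian is the idea behind the two-scale method of Grunewald, Otto, Villani and Westdickenberg (2009). Decoupling through an auxiliary Gaussian field follows Bauerschmidt and Bodineau (2019). We recenter at the thermal equilibrium measure as in Armstrong and Serfaty (2021). We also use the exponential weights of Combes and Thomas (1973) and the canonical paths of Jerrum and Sinclair (1989). Weak Poincaré inequalities are due to Röckner and Wang (2001), and Huang et al. (2025) combined them with annealing. The steps specific to this paper are the removal of the integer counts through an exact invariance of the energy, and the control of atypical cells through concavity of a free energy.

## 3 Main results

### 3.1 The Gibbs measure and the temperature range

Let $\Omega\subset\mathbb R^d$ be compact and convex, with nonempty interior. Let $K$ be a continuous positive semidefinite kernel on $\Omega$, with RKHS $(\mathcal H,\|\cdot\|)$. Write $U^\mu=\int K(\cdot,y)\,d\mu(y)$, so that $\mathrm{MMD}(\mu,\mu')=\|U^\mu-U^{\mu'}\|$.

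**Assumption 1.** For some integer $s$, one of the following holds.

- **(G)** $s\ge d/2+3$, and $\mathcal H$ embeds continuously in $H^s(\Omega)$. We then set $\beta_n^*=n^{1+s/(2d(d+1))}$.
- **(S)** $s>d/2$, and $\mathcal H=H^s(\Omega)$ with $\|f\|^2=\sum_{|\alpha|\le s}\|\partial^\alpha f\|_{L^2(\Omega)}^2$. We then set $\beta_n^*=n^{1+2s/d}(\log n)^{-401s}$.

A kernel that is $C^\infty$ on $\mathbb R^d\times\mathbb R^d$ satisfies (G) for every $s$, so that $\beta_n^*$ can exceed any given power of $n$. Sufficiently smooth Matérn kernels also satisfy (G).

**Assumption 2.** The target $\pi$ has a density on $\Omega$ whose logarithm is Lipschitz. The reference probability measure is $\nu\propto e^{-v}\pi$ for some $v\in\mathcal H$.

The Gibbs measure on $\Omega^n$ is
$$d\mathbb P_{n,\beta}\propto\exp\Big(-\frac\beta2\,\mathrm{MMD}^2(\mu_n,\pi)\Big)\,d\nu^{\otimes n}.\tag{1}$$
The choice $\nu=\pi$ is always allowed. The uniform measure is allowed when $\log\pi\in\mathcal H+\mathbb R$, for instance when $\pi$ is uniform, or when $\log\pi$ is smooth in case (S). If $\nu$ is uniform and $K(x,x)$ is constant, (1) is the measure of Rouault et al. (2024) with external potential $-U^\pi$ on $\Omega$ and $+\infty$ outside.

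Constants below may depend on $\Omega,K,s,\pi,\nu$, but never on $n$ or $\beta$.

### 3.2 A Poincaré inequality for the Gibbs measure

**Theorem 3.1.** *Under Assumptions 1 and 2, for every $A>0$ there is $B$ such that the following holds for all large $n$. For every $0<\beta\le\beta_n^*$ and every smooth bounded function $F$ on $(\mathbb R^d)^n$ that is symmetric in the particles,*
$$\operatorname{Var}_{\mathbb P_{n,\beta}}F\le n^B\int|\nabla F|^2\,d\mathbb P_{n,\beta}+n^{-A}\|F\|_\infty^2.$$

Thus a superpolynomially narrow bottleneck can only cut off a set of superpolynomially small probability.

### 3.3 Application to sampling and quadrature

Let $P_\beta$ be the lazy random-walk Metropolis kernel for $\mathbb P_{n,\beta}$ with step size $h$. With probability $1/2$ it stays put. Otherwise it proposes $x+hG$, with $G$ standard Gaussian in $\mathbb R^{dn}$, and applies the Metropolis rule.

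The *annealed chain* starts from $\nu^{\otimes n}$. With $m=\lceil2\beta_n\sup_xK(x,x)\rceil$, it makes $k$ steps of $P_{i\beta_n/m}$ for each $i=1,\dots,m$ in turn.

**Theorem 3.2 (Polynomial-time sampling).** *Under Assumptions 1 and 2, for every $A>0$ there are $b,B$ such that the following holds for all large $n$, with $h=n^{-b}$, $k\ge n^B$ and $0<\beta_n\le\beta_n^*$.*

1. *If $\xi$ is exchangeable and $\xi\le n^A\,\mathbb P_{n,\beta_n}$, then $\|\xi P_{\beta_n}^k-\mathbb P_{n,\beta_n}\|_{\mathrm{TV}}\le n^{-A}$.*
2. *The law of the output of the annealed chain is within $n^{-A}$ of $\mathbb P_{n,\beta_n}$ in total variation.*

*In case (G), if $\log\pi$ is $C^1$, the same holds for the lazy Metropolis-adjusted Langevin algorithm (MALA).*

A step uses $O(n^2)$ evaluations of $K$ and $O(n)$ evaluations of $U^\pi$ and of the density of $\nu$. A closed form for $U^\pi$ is not needed. Replacing $U^\pi$ by $U^{\hat\pi}$ changes each acceptance probability by $O(\beta_n\mathrm{MMD}(\hat\pi,\pi))$. If $\hat\pi$ is the empirical measure of polynomially many independent draws from $\pi$, two runs of polynomial length can thus be coupled to agree with probability $1-n^{-A}$.

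**Corollary 3.3.** *Let $n\le\beta_n\le\beta_n^*$. With probability at least $1-2n^{-A}$, the output of the annealed chain satisfies*
$$\sup_{\|f\|\le1}\Big|\int f\,d(\mu_n-\pi)\Big|\le C\sqrt{n/\beta_n}.$$

For a $C^\infty$ kernel, the chain therefore achieves any prescribed polynomial error rate in polynomial time. In case (S), $\beta_n=\beta_n^*$ gives the minimax rate $n^{-s/d}$ up to a power of $\log n$.

## 4 Discussion

The exponent $1+2s/d$ has a physical interpretation. For a kernel of order $s$, density fluctuations are suppressed above the length $\ell=(n/\beta)^{1/(2s)}$. Case (S) applies as long as a ball of radius $\ell$ contains polylogarithmically many particles. At $\beta=n^{1+2s/d}$, it contains only a bounded number.

This also explains why Smale's problem is no obstruction. The logarithmic kernel on the two-sphere corresponds formally to $s=1$ and $d=2$. Its critical scale is $n^2$, so $n^3$ lies far beyond it. For a smooth kernel, $n^3$ lies far below the critical scale.

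Several questions remain. We do not prove that sampling is hard beyond $n^{1+2s/d}$, and we do not know the true exponent of the mixing time. The precise form of the Sobolev norm enters only through a linear estimate in Lemma 5.3. Extending that estimate would give the full range for Matérn kernels of integer Sobolev order.

## 5 Proofs

Throughout, $n$ is large. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in $\beta\le\beta_n^*$. We write $\varphi$ for the standard Gaussian density in any dimension, and $\varpi=3.14\ldots$

We use two facts about log-concavity (see Brascamp and Lieb, 1976). Marginals of log-concave functions are log-concave. A probability density $e^{-V}$ with $\nabla^2V\succeq\frac12I$ has Poincaré constant at most $2$.

For $x\in\Omega$ and $r\le1$, the set $\Omega\cap B(x,r)$ is convex and contains a ball of radius $cr$. After rescaling, the Sobolev, interpolation and Bramble–Hilbert inequalities thus hold on these sets with uniform constants (see Brenner and Scott, 2008). In particular $H^s$ embeds in the $\gamma$-Hölder functions, where $\gamma=1$ in case (G) and $\gamma=1/3$ in case (S).

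### 5.1 Recentering and choice of scales

Put $\lambda=n/\beta$. Let $g\in\mathcal H$ minimize the strongly convex function
$$\tfrac\lambda2\|g\|^2+\log\nu(e^g)-\pi(g),$$
and let $\rho\propto e^g\nu$ be a probability measure. Then $\lambda g=U^\pi-U^\rho$. Since $\log(\rho/\pi)=g-v+\text{const}$,
$$\lambda\langle g,g-v\rangle=\int\log(\rho/\pi)\,d(\pi-\rho)\le0.$$
Hence $\|g\|\le\|v\|$, and $\log\rho$ is bounded in $\gamma$-Hölder norm uniformly in $\lambda$. Expanding the square in (1) gives
$$d\mathbb P_{n,\beta}\propto e^{-\frac\beta2\mathrm{MMD}^2(\mu_n,\rho)}\,d\rho^{\otimes n},\qquad \mathrm{MMD}(\rho,\pi)\le\lambda\|v\|.\tag{2}$$

Set $R=\log^2n$, $\ell=\min(1,\lambda^{1/(2s)})$ and $\sigma=n^{-2s}$. Define the cell size $a$ by $1/a=\lfloor n^{1/(d+1)}\rfloor$ in case (G), and $1/a=\lfloor(n/R^{20})^{1/d}\rfloor$ in case (S). Put
$$J=a^{-d},\qquad M=n/J,\qquad \eta=M^{-2}.$$
In case (G), $\beta\le\beta_n^*$ gives $\ell^{-d/2}\le CM^{1/8}$ and $a/\ell\le CM^{-3/4}$. In case (S), it gives $a/\ell\le M^{-4}$. In both cases,
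$$M\ge R^{20},\qquad Ma^\gamma\le C,\qquad (a/\ell)^{s-d/2}\le\eta.\tag{3}$$

### 5.2 Cells and an auxiliary field

**Cells.** Fix a bi-Lipschitz bijection $\Xi:[0,1]^d\to\Omega$. List the subcubes of side $a$ so that consecutive ones share a face, and call their images $\Omega_1,\dots,\Omega_J$. The *gate* $y_j$ is the image of the center of the face shared by cubes $j$ and $j+1$. Define $y_0$ and $y_J$ using another face of the first and last cubes.

Each cell contains a ball of radius $ca$. It lies in a set $D_j=\Omega\cap B(y_j,Ca)$, and these sets have bounded overlap. Let $\rho_j=\rho(\cdot\mid\Omega_j)$ and $M_j=n\rho(\Omega_j)\asymp M$. Let
$$P_j=(1,P_{j,1},\dots,P_{j,Q-1})$$
be an $L^2(\rho_j)$-orthonormal basis of the polynomials of degree at most $\max(s,4)$. After rescaling by $1/a$, these polynomials and their derivatives are uniformly bounded on the cell.

**Local approximation.** Let $\mathcal G_j\subset H^s(D_j)$ consist of the functions with zero $\rho_j$-mean that vanish at $y_{j-1}$ and $y_j$. Give it a fixed multiple of the $H^s$ norm of the rescaled set, so that evaluation at $x$ is represented by a vector $\psi_j(x)$ with $|\psi_j(x)|\le1$. Then $\psi_j$ vanishes at both gates, and $|\psi_j(x)-\psi_j(x')|\le C(|x-x'|/a)^\gamma$.

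There is a linear map $\Pi_j$ from $H^s(D_j)$ to our polynomials such that $\Pi_j1=1$ and
$$f-\Pi_jf\in\mathcal G_j,\qquad \|f-\Pi_jf\|_{\mathcal G_j}\le Ca^{s-d/2}\|\nabla^sf\|_{L^2(D_j)}.\tag{4}$$
Indeed, start from the Bramble–Hilbert polynomial of degree $s-1$. Correct its values at the two gates by an affine function, then correct its mean by a multiple of $|x-y_{j-1}|^2|x-y_j|^2$.

**The energy.** For a finite configuration $X$, let $\zeta_j(X)=(z_j(X),T_j(X))$, where
$$z_j(X)=M_j^{-1/2}\Big(\sum_{x\in X\cap\Omega_j}P_j(x)-M_j\rho_j(P_j)\Big),\qquad T_j(X)=\eta\sum_{x\in X\cap\Omega_j}\psi_j(x).$$
The coordinate $z_{j,0}=(N_j-M_j)/\sqrt{M_j}$ encodes the number $N_j$ of points in the cell. Let $\mathbb V=\bigoplus_j(\mathbb R^Q\oplus\mathcal G_j)$. Define $Lf\in\mathbb V$ by its blocks $L_jf=(L_j'f,L_j''f)$:
$$L_j'f=\sqrt{\frac{M_j}{n\lambda}}\;\rho_j(P_j\,\Pi_jf),\qquad L_j''f=\frac{f-\Pi_jf}{\eta\sqrt{n\lambda}}.$$
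If $X$ has $n$ points, then $\langle\zeta(X),Lf\rangle=\sqrt\beta\,(\mu_n-\rho)(f)$. Taking the adjoint with respect to $\mathcal H$, we get
$$\beta\,\mathrm{MMD}^2(\mu_n,\rho)=\|L^*\zeta(X)\|^2.\tag{5}$$
By (3) and (4),
$$\begin{aligned}\lambda^{-1/2}\|f-\Pi_jf\|_{L^2(\Omega_j)}&\le C(a/\ell)^s\|\nabla^sf\|_{L^2(D_j)},\\ |L_j''f|&\le CM^{-1/2}(a/\ell)^{d/2}\|\nabla^sf\|_{L^2(D_j)}.\end{aligned}\tag{6}$$
In particular $\|L''\|\le1/2$ and $\sigma\|L'\|\le1/2$.

We may assume that each $\mathcal G_j$ is finite-dimensional. To see this, compose $\psi_j$ and $L_j''$ with finite-rank orthogonal projections increasing to the identity. The properties of $\psi_j$ and the bounds (6) persist, and the right side of (5) converges uniformly in $X$. No constant below depends on the rank, so the conclusions pass to the limit.

**The auxiliary field.** Let $\Sigma$ be the diagonal operator on $\mathbb V$ equal to $0$ on the coordinates $z_{j,0}$, to $\sigma^2$ on the other coordinates of $\mathbb R^Q$, and to $1$ on $\mathcal G_j$. Since $L^*\Sigma L\preceq\frac12I$, the quadratic form
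$$\mathcal U(Z)=\tfrac12\langle L^*Z,(I-L^*\Sigma L)^{-1}L^*Z\rangle$$
is convex. Convolving Gaussian densities of covariances $I-L^*\Sigma L$ and $L^*\Sigma L$ on the range of $L^*$ gives
$$\mathbb E\,e^{-\mathcal U(\zeta+\Sigma^{1/2}G)}\propto e^{-\|L^*\zeta\|^2/2}.$$

Take a Poisson process $X$ of intensity $n\rho$, and put $Z=\zeta(X)+\Sigma^{1/2}G$, with blocks $Z_j=(z_j,W_j)$. Condition on $X$ having $n$ points and reweight by $e^{-\mathcal U(Z)}$. Call the resulting joint law $\mathbf P$. By (2) and (5), its $X$-marginal is $\mathbb P_{n,\beta}$ with the labels forgotten.

Given $Z$, the cells are independent. Cell $j$ contains $N_j$ points, with density proportional to
$$\exp\Big(-\frac{|z_j(X)-z_j|^2}{2\sigma^2}+\langle W_j,T_j(X)\rangle-\frac{|T_j(X)|^2}2\Big)\prod_i\rho(x_i).\tag{7}$$

**An invariance.** The field $Z$ lies in the hyperplane $\mathbb V_0=\{\sum_j\sqrt{M_j}z_{j,0}=0\}$, whose normal is $L1$. For $1\le j<J$, let $g_j\in\mathbb V_0$ have $z$-components
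$$-M_j^{-1/2}P_j(y_j)\ \text{ in block } j,\qquad M_{j+1}^{-1/2}P_{j+1}(y_j)\ \text{ in block } j+1,$$
and no other components. This is the change in $\zeta$ when a particle crosses the gate $y_j$. Since $\Pi_jf(y_j)=f(y_j)=\Pi_{j+1}f(y_j)$, we have $L^*g_j=0$.

Every $Z\in\mathbb V_0$ can be written uniquely as
$$Z=Y+\sum_jt_jg_j,$$
where all count coordinates of $Y$ vanish. The form $\mathcal U$ depends only on $Y$. The counts are integers exactly when $t$ lies in a certain translate $\mathbb L$ of $\mathbb Z^{J-1}$.

Let $p_j$ be the density of $Z_j$ under the original Poisson law. It is taken with respect to $M_j^{-1/2}$ times counting measure in $z_{j,0}$, and Lebesgue measure in the other coordinates. Under $\mathbf P$, the law of $Z$ is proportional to
$$e^{-\mathcal U(Y)}\prod_jp_j(Z_j)\quad\text{with respect to } dY\otimes(\text{counting measure on }\mathbb L).\tag{8}$$

### 5.3 A local limit theorem in one cell

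We first define a smooth measure of the size of $W_j$. There are vectors $e_i$ of norm at most one, and weights $\alpha_i$ of sum one, such that
$$\Theta_j(W)=\log\sum_i\alpha_i\cosh\langle W,e_i\rangle\quad\text{satisfies}\quad\sup_{x\in\Omega_j}|\langle W,\psi_j(x)\rangle|\le C(1+\Theta_j(W)).\tag{9}$$
To construct them, take $2^{-k}a$-nets of the cell, rooted at a gate, and link each point to a nearest point of the previous net. Let the $e_i$ be the increments of $\psi_j$ along these links, multiplied by $c2^{\gamma k}$, with weights proportional to $2^{-k(d+1)}$. At level $k$ we have $|\langle W,e_i\rangle|\le\Theta_j(W)+C(k+1)$, and summing over levels gives (9). The gradient and Hessian of $\Theta_j$ have norm at most one.

Call $\{|z|\le R,\ \Theta_j(W)\le R\}$ the *bulk*.

**Lemma 5.1.** *There is a smooth function $\bar p_j=(1+r_j)\varphi$ on $\mathbb R^Q\oplus\mathcal G_j$ with the following properties. The last two concern points with an integer count.*

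1. *The quantities $|r_j|$, $|\nabla r_j|$ and $\|\nabla^2r_j\|_{\mathrm{op}}$ are at most $M^{-1/4}$. Also $|\partial_u^kr_j|\le C^kk!^2$ for all $k$ and all unit vectors $u\in\mathbb R^Q$.*
2. *In the bulk, $|p_j-\bar p_j|/\varphi$ is negligible.*
3. *Everywhere, $|p_j-\bar p_j|\le\int\varphi(\cdot-u)\,\omega_j(du)$, for a positive measure $\omega_j$ such that $\int e^{|u|}\omega_j(du)$ is negligible.*

*Proof.* We drop the index $j$ and write $\xi=(\xi_0,\xi')$. Fourier inversion gives
$$\frac{p(z,W)}{\varphi(W)}=(2\varpi)^{-Q}\int_{|\xi_0|\le\varpi\sqrt M}e^{-i\xi\cdot z}\,\Phi(\xi,W)\,d\xi,$$
where $\Phi=e^{-\sigma^2\xi'\cdot\xi'/2}\,\mathbb E\,e^{i\xi\cdot z(X)+\langle W,T\rangle-|T|^2/2}$. Write $e^{-|T|^2/2}=\mathbb E_Ge^{i\langle G,T\rangle}$ and $\theta=\xi\cdot P/\sqrt M$. The exponential formula for Poisson processes yields
$$\Phi=e^{-\sigma^2\xi'\cdot\xi'/2}\;e^{M\rho(e^{i\theta}-1-i\theta)}\;\Phi_1,\qquad \Phi_1=\mathbb E_G\exp\Big(M\rho\big(e^{i\theta}(e^{\eta\langle W+iG,\psi\rangle}-1)\big)\Big).$$

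Suppose that $\Theta(W)\le2R$ and $|\operatorname{Im}\xi|=O(R)$. By (9), the exponent in $\Phi_1$ is at most $CM\eta\,(R+\rho(|\langle G,\psi\rangle|))$ in modulus. Jensen's inequality gives $\mathbb Ee^{\rho(|\langle G,\psi\rangle|)}\le C$. Hence $\Phi_1-1$ and its first two $W$-derivatives are $O(R/M)$.

Write $\Phi=e^{-\xi\cdot\xi/2}(1+\Delta)$. The function $\Delta$ is entire in $\xi$. By Taylor expansion and orthonormality of $P$, it is $O(R^3/\sqrt M)$ for complex $|\xi|=O(R)$, and so are its first two $W$-derivatives.

For real $\xi$ in the domain of integration,
$$M\rho(1-\cos\theta)\ge c\min(|\xi|^2,M).\tag{10}$$
To see this, restrict the integral to the inner ball of the cell and rescale. For a fixed bump function $\chi$ and polynomials $q$ of bounded degree,
$$\int\chi\,(1-\cos q)\ge c\min\big(1,\operatorname{dist}(q,2\varpi\mathbb Z)^2\big).$$
This follows from Taylor expansion near the constants $2\varpi\mathbb Z$, from van der Corput's lemma when the nonconstant coefficients are large, and from compactness otherwise. Norms on these polynomials are uniformly equivalent, and the $L^2(\rho)$-distance from $\theta$ to $2\varpi\mathbb Z$ is $|\xi|/\sqrt M$. This proves (10).

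By (10), the Fourier integral outside the cube $\mathcal C=[-C_1R,C_1R]^Q$ is at most $e^{-R^2}$ for a large constant $C_1$. On $\mathcal C$, use
$$-i\xi\cdot z-\tfrac12\xi\cdot\xi=-\tfrac12(\xi+iz)\cdot(\xi+iz)-\tfrac12|z|^2,$$
and shift the contour to $\mathcal C-iz$, one coordinate at a time. For $|z|\le R$, the side contributions are negligible relative to $\varphi(z)$. Thus, in the bulk, $p/\varphi$ differs negligibly from $1+r_0$, where
$$r_0(z,W)=\int_{\mathcal C}\Delta(\xi-iz,W)\,\varphi(\xi)\,d\xi.$$
This function is holomorphic in $z$. Together with two $W$-derivatives, it is $O(R^3/\sqrt M)$ for complex $|z|\le3R$ and $\Theta(W)\le2R$.

Set $r=r_0\,\chi_1(z/R)\chi_2(\Theta(W)/R)$. Here the cutoffs equal one on the unit ball, vanish outside the ball of radius two, and have $k$-th derivatives bounded by $C^kk!^2$. Cauchy's estimates and (3) give statements 1 and 2.

For statement 3, the bulk is covered by a negligible multiple of $\delta_0$. The indicator of its complement is at most
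$$2e^{-R/\sqrt Q}\Big(e^{\Theta(W)}+\sum_k\cosh z_k\Big).$$
This is a positive mixture of functions $e^{\langle u,\cdot\rangle}$ with $|u|\le1$, of negligible total mass. Moreover,
$$|p-\bar p|\le2\varphi+n^C\,\mathbb E\,\varphi(\cdot-\zeta(X)).$$
We conclude from the identity $e^{\langle u,\cdot\rangle}\varphi(\cdot-\zeta)=e^{\langle u,\zeta\rangle+|u|^2/2}\varphi(\cdot-\zeta-u)$ and the one-cell Poisson bound $\mathbb Ee^{2|\zeta(X)|}\le C$. ∎

### 5.4 A log-concave model for the auxiliary field

For $u\in\mathbb V$, define
$$\mathcal Z(u)=\int_{\mathbb V_0}e^{-\mathcal U(Y)}\prod_j\bar p_j(Z_j-u_j)\,dY\,dt.$$
Let $\bar{\mathbf P}$ be the probability measure on $\mathbb V_0$ given by the integrand at $u=0$. Let $\bar{\mathbf P}^{\#}$ be its analogue with $t$ restricted to $\mathbb L$. By Lemma 5.1, $-\nabla^2\log\bar p_j\succeq\frac12I$. Therefore $\bar{\mathbf P}$ has Poincaré constant at most $2$, and $\log\mathcal Z$ is concave.

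**Lemma 5.2.** *Uniformly in $Y$ and $u$, the sum of $\prod_j\bar p_j(Z_j-u_j)$ over $t\in\mathbb L$ equals its integral over $t\in\mathbb R^{J-1}$, up to a negligible relative error.*

*Proof.* Fix all variables but $t_j$, at arbitrary real values. Only two factors depend on $t_j$. Their product $q(t_j)$ is proportional to a Gaussian density of variance $|g_j|^{-2}\asymp M$, times a function with values in $[1/2,2]$ whose $k$-th derivative is at most $C^kk!^2M^{-k/2}$. Hence
$$\int|q^{(k)}|\le\big(Ck^2/\sqrt M\big)^k\int q.$$
Poisson summation with $k=\lceil R\rceil$ gives a negligible relative error. Apply this successively to the $J-1\le n$ variables. ∎

The next lemma limits how much the interaction can favor atypical cells.

**Lemma 5.3.** *For every $u\in\mathbb V$, $\ \mathcal Z(u)\le\mathcal Z(0)\exp\big(\sum_j|u_j|\big)$.*

*Proof.* By concavity, it suffices to show that each block of $\nabla\log\mathcal Z(0)$ has norm at most one. This gradient is $m-\phi$, where
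$$m=\bar{\mathbf E}Z,\qquad\phi_j=\bar{\mathbf E}\,\nabla\log(1+r_j)(Z_j),\qquad|\phi_j|\le\delta:=2M^{-1/4}.$$

Put $f=(I-L^*\Sigma L)^{-1}L^*m$, so that $\bar{\mathbf E}\nabla\mathcal U=Lf$. Integration by parts on $\mathbb V_0$ shows that $m-\phi+Lf$ is a multiple of $L1$. Hence
$$m-\phi=-L\tilde f,\qquad\text{where }\tilde f=f+\alpha\text{ for some }\alpha\in\mathbb R.$$
We have $m\perp L1$ and $\Sigma L1=0$. Therefore, for all $f_1\in\mathcal H$ and $\tilde f_1=f_1+\alpha_1$,
$$\langle f,f_1\rangle+\langle L\tilde f,(I-\Sigma)L\tilde f_1\rangle=\langle\phi,L\tilde f_1\rangle.\tag{11}$$

Define $\mathcal N_D(f)^2=\int_D(\lambda^{-1}f^2+|\nabla^sf|^2)$, and write $\mathcal N_j=\mathcal N_{D_j}$. The operator $I-\Sigma$ vanishes on $\mathcal G_j$, and
$$\langle L_j'\tilde f,L_j'\tilde f_1\rangle=\lambda^{-1}\int_{\Omega_j}\Pi_j\tilde f\;\Pi_j\tilde f_1\,d\rho.$$
So (6) and (11) imply
$$\Big|\langle f,f_1\rangle+\lambda^{-1}\!\int\tilde f\tilde f_1\,d\rho\Big|\le\sum_j\big(C\delta+o(1)\,\mathcal N_j(\tilde f)\big)\,\mathcal N_j(\tilde f_1).\tag{12}$$
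Taking $(f_1,\alpha_1)=(f,\alpha)$ gives
$$\mathcal N_\Omega(\tilde f)\le C\delta a^{-d/2}.\tag{13}$$

Fix $j$ and put $D=\Omega\cap B(y_j,\ell)$. The Sobolev inequality gives $\lambda^{-1/2}\sup_D|\tilde f|\le C\ell^{-d/2}\mathcal N_D(\tilde f)$. With (6), it follows that
$$|L_j\tilde f|\le C(a/\ell)^{d/2}\mathcal N_D(\tilde f).\tag{14}$$
By (13), this is at most $C\delta\ell^{-d/2}$. That bound tends to zero in case (G), and also in case (S) when $\lambda\ge1$.

It remains to treat case (S) with $\lambda=\ell^{2s}<1$. Taking $(f_1,\alpha_1)=(1,-1)$ in (11) gives $\int_\Omega f=0$. Thus $\alpha$ is the Lebesgue mean of $\tilde f$, and $|\alpha|\le C\delta a^{-d/2}$ by (13). Consequently
$$|\langle\alpha,f_1\rangle|=\Big|\alpha\int_\Omega f_1\Big|\le C\delta\sum_i\mathcal N_i(f_1).$$
So (12), with $\alpha_1=0$, remains true with $\langle\tilde f,f_1\rangle$ in place of $\langle f,f_1\rangle$.

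For a small constant $\epsilon$, let
$$w(x)=\exp\Big(-\epsilon\sqrt{1+|x-y_j|^2/\ell^2}\Big),\qquad E^2=\int_\Omega w^2\big(\lambda^{-1}\tilde f^2+|\nabla^s\tilde f|^2\big).$$
We have $|\nabla^k(w^2)|\le C\epsilon\ell^{-k}w^2$ for $1\le k\le s$. Interpolation on a cover of $\Omega$ by balls of radius $\ell$ gives $\|w\nabla^k\tilde f\|_{L^2}\le C\ell^{s-k}E$ for $k\le s$.

Take $f_1=w^2\tilde f$. By the Leibniz rule, the left side of the modified (12) is at least $(c-C\epsilon)E^2$, and $\sum_iw(y_i)^{-2}\mathcal N_i(f_1)^2\le CE^2$. The right side is thus at most
$$C\delta\Big(\sum_iw(y_i)^2\Big)^{1/2}E+o(1)E^2.$$
Fixing $\epsilon$ small enough, we obtain $E\le C\delta(\ell/a)^{d/2}$. Now (14) gives $|L_j\tilde f|\le C\delta\le1$. ∎

For $\kappa>0$, define the set of typical fields
$$\mathcal T_\kappa=\{Z:\ |z_j|\le\kappa\sqrt{\log n}\ \text{ and }\ \Theta_j(W_j)\le R\ \text{ for all } j\}.$$

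**Proposition 5.4.** *The laws of $Y$ under $\mathbf P$ and under the log-concave measure $\bar{\mathbf P}$ are at negligible total variation distance. For every $A$, there is $\kappa$ such that $\mathbf P(Z\notin\mathcal T_\kappa)\le n^{-A}$.*

*Proof.* Expand the product $\prod_j(\bar p_j+(p_j-\bar p_j))$. By Lemma 5.1 and $\varphi\le2\bar p_j$,
$$\Big|\prod_jp_j-\prod_j\bar p_j\Big|\le\sum_{\emptyset\ne I\subset\{1,\dots,J\}}\int\prod_j\bar p_j(Z_j-u_j)\prod_{j\in I}2\omega_j(du_j),$$
where $u_j=0$ for $j\notin I$. Multiply by $e^{-\mathcal U(Y)}$, sum over $t\in\mathbb L$, and integrate over $Y$. By Lemmas 5.2 and 5.3, the result is at most
$$2\mathcal Z(0)\Big[\prod_j\Big(1+2\int e^{|u|}\omega_j(du)\Big)-1\Big].$$
This is a negligible multiple of $\mathcal Z(0)$. By (8), the law of $Z$ is therefore at negligible distance from $\bar{\mathbf P}^\#$. Lemma 5.2 then gives the first claim.

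Next, $e^{\langle u,Z_j\rangle}\bar p_j(Z_j)\le2e^{|u|^2/2}\bar p_j(Z_j-u)$. The same two lemmas give
$$\bar{\mathbf E}^\#e^{\langle u,Z_j\rangle}\le3e^{|u|^2/2+|u|}.$$
Thus $z_j$ has Gaussian tails under $\bar{\mathbf P}^\#$, and $\bar{\mathbf E}^\#e^{\Theta_j(W_j)}\le C$. A union bound over $j$ proves the second claim. ∎

### 5.5 Proof of Theorem 3.1

Assume $\|F\|_\infty\le1$, and put $\mathcal D=\mathbf E|\nabla F|^2$. Write $u\prec u'$ if for every $A$ there is $B$ such that $u\le n^Bu'+n^{-A}$, uniformly in $F$ and $\beta$, for large $n$. This relation is transitive. In this section, constants may depend on $A$ and $\kappa$.

Let $F_1=\mathbf E[F\mid Y]$ and $F_2=\mathbf E[F\mid Z]$. By the law of total variance, it suffices to prove
$$\operatorname{Var}F_1\prec\mathbf E\operatorname{Var}(F\mid Y),\tag{15}$$
$$\mathbf E\operatorname{Var}(F\mid Z)\prec\mathcal D,\tag{16}$$
$$\mathbf E\operatorname{Var}(F_2\mid Y)\prec\mathbf E\operatorname{Var}(F\mid Z)+\mathcal D.\tag{17}$$

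We shall use two consequences of Lemma 5.1 and (9). If $Z\in\mathcal T_\kappa$ has integer counts and cell $j$ has $O(M)$ points, then
$$n^{-C}\le\frac{p_j(Z_j)}{\varphi(W_j)}\le C,\qquad \Big|\langle W_j,T_j(X)\rangle-\tfrac12|T_j(X)|^2\Big|\le1.\tag{18}$$

**Step 1: the continuous variables.** Let $Y(X)$ be the $Y$-component of $\zeta(X)$. The projection $Z\mapsto Y$ has norm at most $n^C$, so $|Y(X)|\le n^C$. Given $Y$, the law of $X$ is $\rho^{\otimes n}$ reweighted by $\exp(-\frac12|\Sigma^{-1/2}(Y-Y(X))|^2)$. Hence
$$\nabla F_1=\operatorname{Cov}\big(F,\Sigma^{-1}Y(X)\mid Y\big),\qquad|\nabla F_1|^2\le n^C\operatorname{Var}(F\mid Y)\le n^C.$$
Apply the Poincaré inequality of $\bar{\mathbf P}$ to $F_1$. Proposition 5.4 transfers both sides to $\mathbf P$ with negligible error. This proves (15).

**Step 2: inside a cell.** Fix $Z\in\mathcal T_\kappa$. By Proposition 5.4 and tensorization of the variance, it suffices to prove $\operatorname{Var}_\mu F\prec\int|\nabla F|^2d\mu$ for the law $\mu$ in (7) of a single cell.

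Drop the index $j$, rescale the cell by $1/a$, and label its $N\asymp M$ particles. Let $\mathsf u$ be the law of $N$ independent uniform points in it. Since $Ma^\gamma\le C$, the densities of $\mathsf u$ and $\rho_j^{\otimes N}$ agree up to a bounded factor. By (18),
$$c\,e^{-|z(X)-z|^2/2\sigma^2}\le\frac{d\mu}{d\mathsf u}(X)\le n^Ce^{-|z(X)-z|^2/2\sigma^2}.\tag{19}$$

We join two independent samples $X^0,X^1$ of $\mu$ by a path. First define $X^\tau$, $\tau\in[0,1]$, by moving the particles one at a time along the images under $\Xi$ of straight segments. For each $\tau$, the law of $X^\tau$ is at most $n^C\mathsf u$.

This path violates the moment constraints, so we correct it. Let $\chi$ be a bump function on the inner ball of the cell. Put $v_l=\chi\nabla P_l$ for $1\le l<Q$, and $\Psi_\theta=\mathrm{id}+\sum_l\theta_lv_l$. For small $\theta$, this is a diffeomorphism of the cell, which we apply to all particles.

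By (19) and Hoeffding's inequality, the following hold on an event of probability at least $1-n^{-A}$.

- $|z(X^i)-z|\le C\sigma\sqrt{\log n}$ for $i=0,1$.
- $|z(X^\tau)|\le C\sqrt{\log n}$ and $|\sum_i\operatorname{div}v_l(x_i^\tau)|\le C\sqrt{N\log n}$ for all $\tau$ and $l$.
- The matrix $\big(\frac1N\sum_i(\nabla P_k\cdot v_l)(x_i^\tau)\big)_{k,l\ge1}$ is at least $cI$ for all $\tau$.

Here we used that $\operatorname{div}v_l$ has zero integral and that $(\int\chi\nabla P_k\cdot\nabla P_l)_{k,l\ge1}$ is uniformly positive definite. Only the $N+1$ times with no particle in transit need a union bound.

On this event, consider the non-count coordinates of $\theta\mapsto M^{-1/2}z(\Psi_\theta X^\tau)$. This map has a uniformly invertible derivative at zero and bounded second derivatives. The inverse function theorem gives $\theta_\tau$ such that
$$z(\Psi_{\theta_\tau}X^\tau)=(1-\tau)z(X^0)+\tau z(X^1),\qquad|\theta_\tau|\le C\sqrt{\log n/N}.$$
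It vanishes at $\tau=0,1$ and is $n^C$-Lipschitz in $\tau$.

Let $\vartheta$ be independent and uniform in the ball of radius $\sigma/n$. Our final path goes from $X^0$ to $\Psi_\vartheta X^0$ along $\Psi_{\tau\vartheta}X^0$, follows $\Psi_{\theta_\tau+\vartheta}X^\tau$, and returns in the same way from $\Psi_\vartheta X^1$ to $X^1$. Its speed is at most $n^C$. By (19), it stays in the region where $d\mu/d\mathsf u\ge n^{-C}$.

Restricted to the good event, the law of each point of the path is at most $n^C\mathsf u$. Indeed, $(X^\tau,\theta_\tau+\vartheta)$ has joint density at most $n^C$ with respect to $\mathsf u\otimes d\theta$. For each fixed $\theta$ that occurs, the Jacobian of $X\mapsto\Psi_\theta X$ at the relevant configurations is
$$\exp\Big(O\big(|\theta|\sqrt{N\log n}+N|\theta|^2\big)\Big)\ge n^{-C}.$$
On the two end pieces, condition on $\vartheta$ and use the same Jacobian bound.

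These restricted laws are therefore at most $n^C\mu$. Integrating $\nabla F$ along the path gives
$$\mathbb E\big(F(X^0)-F(X^1)\big)^2\le n^C\int|\nabla F|^2d\mu+4n^{-A}.$$
This proves (16).

**Step 3: crossing a gate.** Put $\mathcal R(Z)=\operatorname{Var}(F\mid Z)+\mathbf E[|\nabla F|^2\mid Z]$. We claim that for $Z\in\mathcal T_\kappa$ and $Z'=Z+g_j$,
$$\big(F_2(Z)-F_2(Z')\big)^2\le n^C\big(\mathcal R(Z)+\mathcal R(Z')\big).\tag{20}$$

Obtain $Z^-$ from $Z$ by subtracting $M_j^{-1/2}P_j(y_j)$ from $z_j$. Let $X^-$ be the configuration of $n-1$ points with the product law (7) associated with $Z^-$. Independently, let $\Xi^{-1}(x)$ be uniform in the ball of radius $n^{-C_2}$ around $\Xi^{-1}(y_j)$.

Suppose that $x\in\Omega_j$. For $C_2$ large, the exponential factors in (7) for $(X^-\cup\{x\},Z)$ and for $(X^-,Z^-)$ have bounded ratio. By (18), the normalizing constants have ratio $n^{O(1)}$. So, given $x\in\Omega_j$, the law of $X^-\cup\{x\}$ is at most $n^C\,\mathbf P(\cdot\mid Z)$. Likewise, given $x\in\Omega_{j+1}$, it is at most $n^C\,\mathbf P(\cdot\mid Z')$.

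The two conditional means of $F(X^-\cup\{x\})$ thus differ from $F_2(Z)$ and $F_2(Z')$ by at most $n^C\mathcal R(Z)^{1/2}$ and $n^C\mathcal R(Z')^{1/2}$, respectively. The Poincaré inequality on the small ball bounds their squared difference by the right side of (20). This proves the claim.

**Step 4: the counts.** Given $Y$, the law of $t$ is $q(t)\propto\prod_jp_j(Z_j)$, and the $j$-th factor depends only on $(t_{j-1},t_j)$. We set $t_0=t_J=0$. Take conditionally independent copies $t,t'$. Outside an event of probability $2n^{-A}$, both associated fields lie in $\mathcal T_\kappa$.

In that case, pair $z_j-z_j'$ with the coefficients of a bounded affine function that vanishes at $y_{j-1}$ and equals one at $y_j$. This gives $|t_j-t_j'|\le C\sqrt{M\log n}$ for every $j$.

Join $t$ to $t'$ by unit steps, changing $t_1$ first, then $t_2$, and so on. The path has length at most $n^2$. To a state on it associate a complementary state:
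$$k=(t_1',\dots,t_{j-1}',k_j,t_{j+1},\dots),\qquad\tilde k=(t_1,\dots,t_j,t_{j+1}',\dots).$$
The fields of both lie in $\mathcal T_{\kappa'}$ for a constant $\kappa'$. In the ratio $q(t)q(t')/(q(k)q(\tilde k))$, all factors cancel except those of cells $j$ and $j+1$. By (18), the ratio is at most $n^C$. Consecutive states also have $q$-probabilities within a factor $n^C$ of each other.

The data $(k,\tilde k,j,t_j')$ determine $(t,t')$, and $t_j'$ takes at most $n+1$ values. Apply Cauchy–Schwarz along the path, use (20), and sum over $\tilde k$. Averaging over $Y$ gives
$$\mathbf E\operatorname{Var}(F_2\mid Y)\le n^C\,\mathbf E\,\mathcal R(Z)+4n^{-A}.$$
This proves (17), and the theorem. ∎

### 5.6 Proof of Theorem 3.2

Fix a large $A'$. Translate $\Omega$ so that it contains a ball $B(0,r_0)$. Put $\epsilon=nh/r_0$ and $x^\epsilon=(1-\epsilon)x$. By convexity, $x^\epsilon+hG\in\Omega^n$ whenever $x\in\Omega^n$ and $|G|\le n$. The event $|G|>n$ has probability at most $e^{-n}$.

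The log-density of $\mathbb P_{n,\beta}$ is $\gamma$-Hölder with constant $n^C$. Hence, for $b$ large, all the moves just described are accepted with probability at least $1/2$. Moreover, if $x\sim\mathbb P_{n,\beta}$, the law of $x^\epsilon$ is at most $(1+n^{-A'})\mathbb P_{n,\beta}$.

Let $F$ be measurable and symmetric with $|F|\le1$, extended by zero outside $\Omega^n$. Let $\mathcal E(F)=\langle F,(I-P_\beta)F\rangle$. The preceding observations give
$$\mathbb E\big(F(x^\epsilon+hG)-F(x^\epsilon)\big)^2\le C\mathcal E(F)+4e^{-n}.\tag{21}$$
This also holds for MALA in the stated case. Its drift is $O(h^2n^C)$, so for $b$ large its proposal densities for these moves are $1+o(1)$ times those of the random walk.

The function $\hat F(x)=\mathbb E_GF(x^\epsilon+hG)$ is smooth and symmetric. Both $\mathbb E(\hat F(x)-F(x^\epsilon))^2$ and $h^2\,\mathbb E|\nabla\hat F|^2$ are bounded by the left side of (21), the latter by Gaussian integration by parts. Theorem 3.1 applied to $\hat F$ therefore yields, for some $B'$,
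$$\operatorname{Var}F\le n^{B'}\mathcal E(F)+Cn^{-A'}\|F\|_\infty^2.$$

The kernel $P_\beta$ preserves symmetry and contracts the supremum norm. It is reversible and lazy, so $\operatorname{Var}(P_\beta F)\le\operatorname{Var}F-\mathcal E(F)$. Iterating,
$$\operatorname{Var}(P_\beta^kF)\le\big(e^{-kn^{-B'}}+Cn^{-A'}\big)\|F\|_\infty^2.$$
Taking $F=d\xi/d\mathbb P_{n,\beta}$ and $A'>4A$ proves statement 1.

Since $\mathrm{MMD}^2\le4\sup_xK(x,x)$, each Gibbs measure in the cooling schedule has density at most $e$ with respect to the next one. Markov kernels contract total variation, so the errors of the $m\le n^C$ stages add up. Statement 1, with a larger $A$, gives statement 2. ∎

### 5.7 Proof of Corollary 3.3

Choose $t\in\mathbb L$ with all $|t_j|\le1$, and put $Z^\circ=\sum_jt_jg_j$. Then $L^*Z^\circ=0$. Since $L^*\Sigma L\preceq I$, every configuration with the same counts as $Z^\circ$ satisfies
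$$\|L^*\zeta(X)\|^2\le\sum_j\big(\sigma^{-2}|z_j(X)-z_j^\circ|^2+|T_j(X)|^2\big).$$
Lemma 5.1 gives $p_j(z_j^\circ,0)\ge\frac12\varphi(z_j^\circ,0)$. By the definition of $p_j$, the independence of the Poisson cells, and (5),
$$\int e^{-\frac\beta2\mathrm{MMD}^2(\mu_n,\rho)}\,d\rho^{\otimes n}\ge n^{-CJ}\ge e^{-n}.$$
Therefore $\mathbb P_{n,\beta}\big(\mathrm{MMD}^2(\mu_n,\rho)>4n/\beta\big)\le e^{-n}$. We conclude with (2) and Theorem 3.2. ∎
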